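# CONVERGENCE ORDERS OF THE LIN-FUKUSHIMA REGULARIZATION METHOD FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which orders the objective error of the Lin-Fukushima method can decay as the relaxation parameter $t$ tends to zero. For every solvable linear program with complementarity constraints, the error in the optimal value is either eventually zero or asymptotic to a positive multiple of $t^\alpha$, where $\alpha=1$ or $\alpha\in\{2,\frac32,\frac54,\frac98,\dots\}$. Each of these orders occurs. For twice continuously differentiable data, we obtain the same list, with order 2 as an upper bound on the error only, along all stationary sequences converging to a local minimizer that satisfies MPCC-CPLD and a second-order condition for all C-multipliers. In the fractional cases the multipliers diverge, and we find the exact rate for those of the relaxed product constraints that are not biactive.

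**Key Words:** Mathematical programs with complementarity constraints, Relaxation method, Order of convergence, Facial reduction, Unbounded multipliers

**Mathematics Subject Classification:** 65K05, 90C31, 90C33

## 1 Introduction

A *mathematical program with complementarity constraints* (MPCC) is a problem

$$\begin{aligned}\min f(x)\quad\text{s.t.}\quad& g_i(x)\le 0\ \ (i=1,\dots,m),\qquad h_i(x)=0\ \ (i=1,\dots,p),\\ &G_i(x)\ge0,\quad H_i(x)\ge0,\quad G_i(x)H_i(x)=0\ \ (i=1,\dots,l)\end{aligned}\tag{1}$$

with continuously differentiable functions on $\mathbb R^n$. Lin and Fukushima [12] approximate it, for $t\downarrow0$, by the programs

$$\begin{aligned}\min f(x)\quad\text{s.t.}\quad& g(x)\le 0,\qquad h(x)=0,\\ &G_i(x)H_i(x)\le t^2,\qquad (G_i(x)+t)(H_i(x)+t)\ge t^2\quad(i=1,\dots,l).\end{aligned}\qquad R(t)$$

We refer to the last two inequalities as the *upper* and the *lower* constraint of the pair $i$.

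Limits of stationary points of $R(t)$ are C-stationary under MPCC-LICQ [12]. Hoheisel, Kanzow, and Schwartz [8] proved this under MPCC-MFCQ, together with the boundedness of suitably scaled multipliers. An inexact version is treated in [11]. These results identify the limit but not the speed of convergence. For the different relaxation of Scholtes [15], distance estimates near strongly stationary points are due to Ralph and Wright [13].

Our question comes from the two experiments in [8]. In the first, MPCC-LICQ holds and the tabulated objective error is about $t^2$. In the second, only MPCC-MFCQ holds and the first iterations show an error of about $2t$. *Are 1 and 2 the only orders of this method, and what decides between them?* We are not aware of an earlier treatment of this question.

We attach to every feasible point a *depth* $\kappa\in\{0,1,\dots,l-1\}\cup\{\infty\}$, computable by linear programming, and prove the following.

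- For solvable problems with affine data, the error in the optimal value is eventually zero or has exact order $1+2^{-\kappa}$, where $\kappa$ is the largest depth of a solution. All these orders occur (Theorem 4.1).
- For $C^2$ data, the depth governs every stationary sequence converging to a local minimizer that satisfies MPCC-CPLD and a second-order condition for all C-multipliers. The error is $O(t^2)$ if $\kappa=0$ and has exact order $1+2^{-\kappa}$ otherwise. For $1\le\kappa<\infty$, a sum of multipliers grows exactly like $t^{-1+2^{-\kappa}}$ (Theorem 5.1).
- Under MPCC-MFCQ the depth is $0$ or $\infty$, and an explicit multiplier condition tells which (Corollary 5.4).

The fractional orders come from the shape of this particular relaxation. The boundary of the lower constraint passes through the origin with curvature of order $1/t$. A slack $s\ll t$ in $G_i+H_i$ therefore lets $G_i-H_i$ move by an amount of order $\sqrt{ts}$. An upper constraint supplies the slack $t^2$, and successive pairs can amplify it to $t^{3/2}$, $t^{5/4}$, and so on.

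Exponents $2^{-\kappa}$ are known from error bounds for convex systems; see Wang and Pang [17], Sturm [16], and the exact orders of Bartelt and Li [2]. Our depth adapts the facial reduction idea [4], and the upper estimate in Section 3 follows the pattern of those error bounds. What we add is the reduction of the nonconvex programs $R(t)$, and of their stationary points, to a convex model, and the resulting classification.

Section 2 collects definitions and tools. Section 3 introduces the depth and analyzes the model. Sections 4 and 5 treat affine and nonlinear data, and Section 6 contains examples.

Concerning notation, $X$ and $X(t)$ are the feasible sets of (1) and $R(t)$, and $v(0)$ and $v(t)$ are the optimal values. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ eventually stays in a compact subset of $(0,\infty)$. The letter $C$ denotes positive constants that may change from line to line, and $2^{-\infty}:=0$. A vector $z$ *conforms* to $y$ if $z_j\neq0$ implies $z_jy_j>0$.

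## 2 Preliminaries

Let $x^*\in X$. Exchanging $G_i$ and $H_i$ alters neither (1) nor $R(t)$. Whenever $x^*$ is fixed, we therefore assume $H_i(x^*)=0$ for all $i$ and put

$$I_g:=\{i\mid g_i(x^*)=0\},\qquad I_{00}:=\{i\mid G_i(x^*)=0\},\qquad I_{+0}:=\{i\mid G_i(x^*)>0\}.$$

Let $c_j$ $(j\in A)$ list the active functions $g_i$ $(i\in I_g)$, $h_1,\dots,h_p$, $G_i$ $(i\in I_{00})$, and $H_1,\dots,H_l$. A vector $y\in\mathbb R^A$ is *admissible* if its components belonging to the $g_i$ are nonnegative. We write

$$\nabla c(x)y:=\sum_j y_j\nabla c_j(x),\qquad N(x):=\{y\mid\nabla c(x)y=0\},\qquad L(x,y):=f(x)+\sum_jy_jc_j(x).$$

A *C-multiplier* is an admissible $y$ with $\nabla_xL(x^*,y)=0$ and $y_{G_i}y_{H_i}\ge0$ for $i\in I_{00}$. In the notation of [8], $\gamma_i=-y_{G_i}$ and $\nu_i=-y_{H_i}$, with $\gamma_i=0$ on $I_{+0}$.

A direction $w$ is *critical* if, with all gradients taken at $x^*$,

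$$\nabla f^Tw\le0,\quad\nabla g_i^Tw\le0\ (i\in I_g),\quad\nabla h_i^Tw=0\ (i=1,\dots,p),$$
$$\nabla H_i^Tw=0\ (i\in I_{+0}),\quad\min\{\nabla G_i^Tw,\nabla H_i^Tw\}=0\ (i\in I_{00}).$$

**Definition 2.1** *The point $x^*$ satisfies*

(a) MPCC-MFCQ *if $N(x^*)$ contains no admissible vector other than zero;*

(b) MPCC-CPLD *if, for every admissible $z\in N(x^*)\setminus\{0\}$, the gradients $\nabla c_j(x)$, $j\in\operatorname{supp}(z)$, are linearly dependent for all $x$ near $x^*$;*

(c) C-SOSC *if $w^T\nabla^2_{xx}L(x^*,y)w>0$ for every C-multiplier $y$ and every critical $w\neq0$.*

Condition (b), see [9], holds under (a) and also for affine constraints. MPCC-LICQ means $N(x^*)=\{0\}$. In that case there is at most one multiplier, and (c) is the usual second-order condition. For second-order conditions with nonunique multipliers, see [6].

We use four known results.

**(T1)** (Hoffman [7]) For each matrix $M$ there is a constant $C$ such that $\operatorname{dist}(d,\{d'\mid Md'\le a\})\le C\|\max\{0,Md-a\}\|$ for all $d$ and all $a$ for which the system is solvable. Moreover, the set of these $a$ is a polyhedral cone, so a linear system with arbitrarily small residuals is solvable.

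**(T2)** (see [3]) Finite optimal value functions of semialgebraic parametric programs are semialgebraic. A semialgebraic function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic to a nonzero multiple of a power of $\varepsilon$.

**(T3)** (Rockafellar [14]) Call a nonzero vector of a subspace *elementary* if its support is minimal. Every vector of the subspace is a sum of elementary vectors that conform to it.

**(T4)** (see [1]) If a system of $C^2$ equations and inequalities satisfies the standard CPLD condition at a solution, then, near that solution, the distance to the solution set is at most a constant times the constraint violation.

The lower constraint is described by the convex set

$$D(t):=\{(a,b)\mid a>-t,\ (a+t)(b+t)\ge t^2\}=tD(1),$$

which satisfies $D(t)+\mathbb R^2_+\subseteq D(t)$. With $s=a+b$ and $u=(a-b)/2$, we have

$$(a,b)\in D(t)\iff s\ge0\ \text{ and }\ u^2\le ts+s^2/4.\tag{2}$$

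**Lemma 2.2** (a) *If $x\in X(t)$, then $(G_i(x),H_i(x))\in D(t)$ and $|\min\{G_i(x),H_i(x)\}|\le t$ for all $i$.*

(b) *Let $(a,b)\in D(t)$ and $K>0$, with $K|a|,K|b|\le\frac12$ and $4Kt<1$. Then $(a-Ka^2,\,b-Kb^2)\in D(\tau)$ for $\tau:=t/(1-4Kt)$.*

**Proof.** (a) The factors $G_i(x)+t$ and $H_i(x)+t$ have the same sign. They cannot both be negative, since then $G_i(x)H_i(x)>t^2$. For the same reason, $G_i(x)$ and $H_i(x)$ cannot both exceed $t$.

(b) The perturbation preserves signs, so the case $a,b\ge0$ is clear. Otherwise $ab<0$ by (2). For such pairs, membership in $D(t)$ is equivalent to $1/a+1/b\le-1/t$. The claim follows from $1/(a-Ka^2)-1/a=K/(1-Ka)\le2K$ and the same estimate for $b$. □

## 3 The Depth of a Feasible Point

In this section all gradients are evaluated at a fixed $x^*\in X$. A *descent direction* is a vector $d$ with $\nabla f^Td<0$. Define the linear forms

$$s_i(d):=(\nabla G_i+\nabla H_i)^Td,\quad u_i(d):=\tfrac12(\nabla G_i-\nabla H_i)^Td\quad(i\in I_{00}),$$
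$$e_i(d):=G_i(x^*)\nabla H_i^Td\quad(i\in I_{+0}).$$

For $\varepsilon\ge0$ and $J\subseteq I_{00}$, let $P(\varepsilon,J)$ be the polyhedron of all $d$ with

$$\nabla g_i^Td\le0\ (i\in I_g),\qquad\nabla h_i^Td=0\ (i=1,\dots,p),\qquad e_i(d)\le\varepsilon\ (i\in I_{+0}),$$
$$s_i(d)\ge0\ (i\in I_{00}),\qquad u_i(d)=0\ (i\in I_{00}\setminus J),$$

and put

$$T_\varepsilon(J):=\{i\in J\mid s_i(d)>0\text{ for some }d\in P(\varepsilon,J)\}.$$

By convexity, a single $d\in P(\varepsilon,J)$ serves all $i\in T_\varepsilon(J)$. By scaling, $T_\varepsilon=T_1$ for $\varepsilon>0$.

**Definition 3.1** *Starting from $I_{00}$, apply $T_1$ until the set no longer changes, and call the result $J_0$. Put $J_{q+1}:=T_0(J_q)$ for $q\ge0$. The* depth *of $x^*$ is*

$$\kappa:=\inf\{q\ge0\mid P(0,J_q)\text{ contains no descent direction}\},$$

*and we write $\theta:=2^{-\kappa}$. We call $x^*$* flat *if $P(1,J_0)$ contains no descent direction.*

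Flat points have depth $0$. The depth is found by solving a number of linear programs that is polynomial in $l$. If $1\le\kappa<\infty$, then $J_0\supsetneq\dots\supsetneq J_\kappa$. In this case also $I_{+0}\ne\emptyset$, since otherwise $T_0=T_1$ and $J_1=J_0$. Hence a finite depth is at most $l-1$.

Our convex model of $R(t)$ is

$$Q(\varepsilon):=\{d\in P(\varepsilon,I_{00})\mid(\nabla G_i^Td,\nabla H_i^Td)\in D(1)\ (i\in I_{00})\},\qquad\varphi(\varepsilon):=\sup_{d\in Q(\varepsilon)}(-\nabla f^Td).$$

By (2), its nonlinear constraints read $u_i^2\le s_i+s_i^2/4$. Note that $0\in Q(\varepsilon)$.

**Proposition 3.2** (a) *If $\kappa=\infty$, then $Q(0)$ contains a descent direction.*

(b) *If $x^*$ is flat, then $\varphi(\varepsilon)=0$ for all $\varepsilon>0$.*

(c) *In all other cases, there is an $\omega>0$ with $\varphi(\varepsilon)\sim\omega\varepsilon^\theta$ as $\varepsilon\downarrow0$. Moreover, there are $d(\varepsilon)\in Q(\varepsilon)$ with*

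$$\|d(\varepsilon)\|=O(\varepsilon^\theta),\qquad-\nabla f^Td(\varepsilon)\sim\omega\varepsilon^\theta.$$

**Proof.** (a) The sets $J_q$ stabilize at some $J=T_0(J)$. Take $d\in P(0,J)$ with $s_i(d)>0$ for all $i\in J$. After adding a large multiple of a descent direction from the cone $P(0,J)$, the vector $d$ is itself a descent direction. Its small positive multiples satisfy $u_i^2\le s_i$ for all $i\in I_{00}$.

(b) Let $\varepsilon>0$ and $d\in Q(\varepsilon)\cap P(\varepsilon,J)$. For $i\in J\setminus T_1(J)$ we have $s_i(d)=0$, and hence $u_i(d)=0$. Thus $d\in P(\varepsilon,T_1(J))$. Iterating from $J=I_{00}$ gives

$$Q(\varepsilon)\subseteq P(\varepsilon,J_0)=\varepsilon P(1,J_0),\qquad s_i=u_i=0\ \text{ on }Q(\varepsilon)\quad(i\in I_{00}\setminus J_0).\tag{3}$$

This holds at any $x^*$, and it implies (b).

(c) *Upper bound.* We claim that, for $q=0,\dots,\kappa$, $\varepsilon\in(0,1]$, and $d\in Q(\varepsilon)$,

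$$s_i(d)+|u_i(d)|\le C\varepsilon^{2^{-q}}\quad(i\in I_{00}\setminus J_q),\qquad\operatorname{dist}(d,P(0,J_q))\le C\varepsilon^{2^{-q}}.\tag{4}$$

For each $q$, the second estimate follows from the first by (T1). The first holds for $q=0$ by (3). Suppose that both hold for $q$, and let $i\in J_q\setminus J_{q+1}$. Since $s_i$ vanishes on $P(0,J_q)$, we get $s_i(d)\le C\varepsilon^{2^{-q}}$, and therefore $u_i(d)^2\le C\varepsilon^{2^{-q}}$. This gives the first estimate for $q+1$ and proves (4). As $P(0,J_\kappa)$ contains no descent direction, $\varphi(\varepsilon)\le C\varepsilon^\theta$.

*Lower bound.* Choose $d_0\in P(1,J_0)$ and $d_q\in P(0,J_{q-1})$ for $1\le q\le\kappa$ such that $s_i(d_q)>0$ whenever $i\in J_q$. We can arrange that $d_\kappa$ is a descent direction. For $\kappa\ge1$ this is done as in (a). For $\kappa=0$, take a convex combination with a descent direction in $P(1,J_0)$. For $\eta\in(0,1]$, put

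$$\hat d(\varepsilon):=\eta\sum_{q=0}^\kappa\varepsilon^{2^{-q}}d_q\in P(\varepsilon,J_0).$$

Let $i\in J_0$, and let $q\le\kappa$ be maximal with $i\in J_q$. Then $u_i(d_{q'})=0$ for $q+2\le q'\le\kappa$, so

$$u_i(\hat d(\varepsilon))^2\le C\eta^2\varepsilon^{2^{-q}},\qquad s_i(\hat d(\varepsilon))\ge\eta\,\varepsilon^{2^{-q}}s_i(d_q).$$

For a fixed small $\eta$, it follows that $\hat d(\varepsilon)\in Q(\varepsilon)$ for all $\varepsilon\in(0,1]$. The last summand dominates, so $-\nabla f^T\hat d(\varepsilon)\asymp\varepsilon^\theta$. Hence $\varphi(\varepsilon)\asymp\varepsilon^\theta$, and (T2) yields $\omega$.

*Short almost optimal vectors.* Take $d\in Q(\varepsilon)$ with $-\nabla f^Td\ge(1-\varepsilon)\varphi(\varepsilon)$. Consider the linear system

$$d'\in P(\varepsilon,I_{00}),\qquad\nabla f^Td'=\nabla f^Td,\qquad s_i(d')=s_i(d),\ \ u_i(d')=u_i(d)\quad(i\in I_{00}\setminus J_\kappa).$$

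It is solved by $d$, and by (4) the origin violates it by at most $C\varepsilon^\theta$. By (T1) it has a solution with $\|d'\|\le C\varepsilon^\theta$. Put

$$d(\varepsilon):=(1-\varepsilon^{\theta/2})d'+\varepsilon^{\theta/2}\hat d(\varepsilon).$$

By convexity, this vector satisfies the linear constraints of $Q(\varepsilon)$ and the nonlinear ones with $i\notin J_\kappa$. For $i\in J_\kappa$ we have $s_i(d(\varepsilon))\ge\varepsilon^{3\theta/2}/C$ and $u_i(d(\varepsilon))^2\le C\varepsilon^{2\theta}$. Thus $d(\varepsilon)\in Q(\varepsilon)$ for small $\varepsilon$, and it has the stated properties. □

## 4 Convergence Orders for Affine Data

The next result requires neither a constraint qualification nor uniqueness or boundedness of the solutions.

**Theorem 4.1** *Let $f,g,h,G,H$ be affine, and let (1) have a solution. If all solutions are flat, then $v(t)=v(0)$ for all small $t$. Otherwise there is an $\bar\omega>0$ with*

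$$v(0)-v(t)\sim\bar\omega\,t^{1+2^{-\kappa}},$$

*where $\kappa$ is the largest depth of a solution. For problems with $l\ge1$ pairs, the orders that occur are exactly*

$$1\qquad\text{and}\qquad1+2^{-q}\quad(q=0,\dots,l-1).$$

**Proof.** *Lower bound.* Since $X\subseteq X(t)$, we have $v(t)\le v(0)$. Let $x^*$ be a solution of depth $\kappa$ that is not flat. If $\kappa<\infty$, let $d:=d(t/2)$ from Proposition 3.2. If $\kappa=\infty$, let $d$ be a fixed, sufficiently short descent direction in $Q(0)$.

For small $t$, all active functions have modulus at most $t/2$ at $x:=x^*+td$. This gives the upper constraints for $I_{00}$ and the lower constraints for $I_{+0}$. For $i\in I_{+0}$,

$$G_i(x)H_i(x)=t\,e_i(d)\,G_i(x)/G_i(x^*)\le t^2.$$

The other constraints hold by the definition of $Q$ or by continuity. Thus $x\in X(t)$, and $v(0)-v(t)\ge t^{1+2^{-\kappa}}/C$.

*Upper bound.* Let $t_k\downarrow0$ and $x^k\in X(t_k)$ with $f(x^k)\le v(0)$. It suffices to estimate $v(0)-f(x^k)$ along a subsequence.

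We may assume that, for each $i$, the same one of $G_i,H_i$ is the smaller at all $x^k$. Requiring this function to vanish and the other to be nonnegative, together with $g\le0$ and $h=0$, defines a polyhedron in $X$. By Lemma 2.2(a), $x^k$ violates its constraints by at most $t_k$. By (T1), it is nonempty and has distance $O(t_k)$ from $x^k$. Hence $v(0)-f(x^k)=O(t_k)$, which settles the case $\kappa=\infty$.

Now let $\kappa<\infty$. We may assume that each of the sequences $G_i(x^k)$, $H_i(x^k)$ either tends to zero or has a positive lower bound. In every pair, at least one tends to zero. Consider the linear system consisting of $f\le v(0)$, $g\le0$, $h=0$, $G\ge0$, $H\ge0$, and the requirement that all those $G_i,H_i$ vanish which tend to zero. Its residual at $x^k$ tends to zero, so it has a solution $x^*$. This point solves (1).

For $i\in I_{+0}$, the sequence $G_i(x^k)$ has a positive lower bound by construction, so $H_i(x^k)\le Ct_k^2$. Consequently $(x^k-x^*)/t_k\in Q(Ct_k)$, and

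$$v(0)-f(x^k)\le t_k\varphi(Ct_k).$$

The right-hand side is zero if $x^*$ is flat. In any case it is $O(t_k^{1+2^{-\kappa}})$, because $x^*$ has depth at most $\kappa$. Together with (T2), this proves the first two assertions.

*All orders occur.* For the single pair $G(x)=1$, $H(x)=x$, we have $X(t)=[-t/(1+t),\,t^2]$. The objectives $x$ and $-x$ give the orders $1$ and $2$. For $q\ge1$, consider the following problem with $q+1$ pairs:

$$\begin{aligned}\min\ b_q\quad\text{s.t.}\quad&a_{i+1}+b_{i+1}\le-b_i\quad(i=1,\dots,q-1),\\&0\le a_i\perp b_i\ge0\quad(i=1,\dots,q),\qquad0\le1\perp a_1+b_1\ge0.\end{aligned}\tag{5}$$

Its only feasible point is the origin. By (2), every point of $X(t)$ satisfies

$$a_1+b_1\le t^2,\qquad-b_i\le\psi(a_i+b_i),\qquad a_{i+1}+b_{i+1}\le-b_i,\tag{6}$$

where $\psi(s):=\sqrt{ts+s^2/4}-s/2$ is increasing. The point with equality throughout (6) has $b_i<0<a_i$ and is feasible. Hence $-v(t)$ is the $q$-fold iterate of $\psi$ at $t^2$. Since $\psi(s)\sim\sqrt{ts}$ for $s=o(t)$, we obtain $-v(t)\sim t^{1+2^{-q}}$.

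Constant pairs $(G_i,H_i)=(1,0)$ can be added to reach $l$ pairs. No other order occurs, because finite depths are at most $l-1$. □

## 5 Convergence Orders for Nonlinear Data

We turn to stationary points of $R(t)$, which need not be minimizers. The multipliers of the upper and lower constraints are denoted by $\delta_i^+$ and $\delta_i^-$.

**Theorem 5.1** *Let the data be $C^2$, and let $x^*$ be a local minimizer of (1) of depth $\kappa$ that satisfies MPCC-CPLD and C-SOSC. Let $t_k\downarrow0$, and let $x^k\to x^*$ be stationary points of $R(t_k)$, with any choice of multipliers. Put*

$$\Gamma_k:=f(x^*)-f(x^k),\qquad\Delta_k:=\sum_{i\notin I_{00}}\delta_i^{+,k}.$$

(a) *If $\kappa=0$, then $|\Gamma_k|=O(t_k^2)$ and $\Delta_k$ is bounded.*

(b) *If $1\le\kappa<\infty$, then, with $\theta=2^{-\kappa}$ and $\omega$ from Proposition 3.2,*

$$\Gamma_k\sim\omega\,t_k^{1+\theta},\qquad\Delta_k\sim\theta\omega\,t_k^{\theta-1}.$$

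(c) *If $\kappa=\infty$, then $\Gamma_k\asymp t_k$.*

*In all cases, $\|x^k-x^*\|=O(t_k^{(2+\theta)/3})$.*

As the multipliers may diverge, ordinary Taylor remainders are too crude for the proof. The following lemma bounds the remainders in terms of the constraint values themselves. The use of the constant rank theorem in such arguments goes back to Janin [10].

**Lemma 5.2** *Let the data be $C^2$, and let MPCC-CPLD hold at $x^*$. There is a $K>0$ such that the following holds for all $x$ near $x^*$.*

(a) *Every admissible $z\in N(x^*)$ satisfies $|\sum_jz_jc_j(x)|\le K\sum_j|z_j|c_j(x)^2$.*

(b) *Every admissible $y$ can be written as $y=\bar y+z$, where $\bar y$ and $z$ conform to $y$, $z\in N(x)$, $\|\bar y\|\le K\|\nabla c(x)y\|$, and*

$$\Big|\sum_jz_jc_j(x)\Big|\le K\sum_j|y_j|c_j(x)^2,\qquad\Big|\sum_jz_jb_j\Big|\le K\sum_j|y_j|\big(c_j(x)^2+b_j^2\big)\tag{7}$$

*whenever $b_j=\nabla c_j(x^*)^Td$ $(j\in A)$ for some $d\in\mathbb R^n$.*

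**Proof.** Call $S\subseteq A$ a *circuit* if it is the support of an admissible elementary vector of $N(x^*)$. Fix such an $S$, an index $j_0\in S$, and $B:=S\setminus\{j_0\}$. Near $x^*$, the gradients indexed by $B$ are independent, and those indexed by $S$ are dependent by MPCC-CPLD.

Complete $c_B$ to a local $C^2$ coordinate system. The derivatives of $c_{j_0}$ with respect to the added coordinates vanish. Thus $c_{j_0}=\Phi(c_B)$ locally, with $\Phi\in C^2$ and $\Phi(0)=0$. (For $B=\emptyset$ this means $c_{j_0}\equiv0$.) The vectors of $N(x)$ supported in $S$ are the multiples of $\zeta(x):=(1,-\nabla\Phi(c_B(x)))$, and

$$|\zeta(x^*)^Tc_S(x)|\le C\|c_S(x)\|^2,\qquad\|\zeta(x)-\zeta(x^*)\|\le C\|c_S(x)\|,\qquad\zeta(x^*)^Tb_S=0.$$

The components of $\zeta(x)$ are bounded away from zero. Therefore (a) holds for all multiples of $\zeta(x^*)$, and (7) holds, with weights $|z_j|$, for all multiples $z$ of $\zeta(x)$. There are finitely many circuits, and the weights add up in conforming sums. So (T3) gives (a).

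If a set $S$ contains no circuit, then by (T3) it supports no nonzero admissible vector of $N(x^*)$. By compactness, for $x$ near $x^*$,

$$\|w\|\le C\|\nabla c(x)w\|\quad\text{for all admissible }w\text{ supported in }S.\tag{8}$$

Hence the support of an admissible elementary vector of $N(x)$ contains a circuit. Since circuits remain dependent at $x$, it equals that circuit.

Now apply (T3) to $(y,1)$ in the subspace $\{(w,\sigma)\mid\nabla c(x)w=\sigma\nabla c(x)y\}$. Let $z$ collect the summands with $\sigma=0$. These are admissible elementary vectors of $N(x)$, so (7) follows, using $|z_j|\le|y_j|$.

Let $\bar y$ collect the other summands $(w,\sigma)$. For each of them, the gradients in $\operatorname{supp}(w)$ are independent at $x$ by minimality. Thus $\operatorname{supp}(w)$ contains no circuit, and (8) gives $\|w\|\le C\sigma\|\nabla c(x)y\|$. The numbers $\sigma$ are positive and sum to one, which proves the bound on $\bar y$. □

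**Lemma 5.3** *Under the assumptions of Lemma 5.2, let $t_k\downarrow0$, $x^k\in X(t_k)$, and $x^k\to x^*$. Then there are $\tau_k\sim t_k$ and $\varepsilon_k\sim t_k$ with*

$$f(x^*)-f(x^k)\le\tau_k\varphi(\varepsilon_k)+O(\|x^k-x^*\|^2).$$

**Proof.** We drop the index $k$. Let $A'\subseteq A$ index the active $G_i$ and $H_i$, and consider the following system in $d$:

$$\nabla g_i(x^*)^Td\le0\ (i\in I_g),\qquad\nabla h_i(x^*)^Td=0\ (i=1,\dots,p),$$
$$|\nabla c_j(x^*)^Td-c_j(x)|\le Kc_j(x)^2\ (j\in A').$$

By Farkas' lemma, it is solvable if $\sum_{j\in A'}\big(z_jc_j(x)+K|z_j|c_j(x)^2\big)\ge0$ for all admissible $z\in N(x^*)$. The corresponding sum over $A$ is nonnegative by Lemma 5.2(a). Its terms outside $A'$ are nonpositive, because $h(x)=0$ and $-1/K\le g_i(x)\le0$ for $i\in I_g$. So the system is solvable.

The vector $x-x^*$ violates it by $O(\|x-x^*\|^2)$. By (T1), there is a solution $d=x-x^*+O(\|x-x^*\|^2)$. Lemma 2.2 shows that $(\nabla G_i(x^*)^Td,\nabla H_i(x^*)^Td)\in D(\tau)$ for $i\in I_{00}$, where $\tau=t/(1-4Kt)$. For $i\in I_{+0}$,

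$$e_i(d)\le G_i(x^*)\big(H_i(x)+KH_i(x)^2\big)\le(1+o(1))t^2.$$

Hence $d/\tau\in Q(\varepsilon)$ for some $\varepsilon\sim t$. The claim follows from $f(x^*)-f(x)=-\nabla f(x^*)^Td+O(\|x-x^*\|^2)$. □

**Proof of Theorem 5.1.** It is enough to show that every subsequence has a further subsequence along which the assertions hold. We therefore pass to subsequences freely. We drop the index $k$, put $r:=\|x-x^*\|$, and write $c_j,G_i,H_i$ for the values at $x$.

*Step 1: the error in terms of the multipliers.* For large $k$, the KKT equation of $R(t)$ reads

$$\nabla_xL(x,y)+\xi=0.$$

Here the admissible vector $y$ collects the coefficients of the $\nabla c_j(x)$, and

$$\xi:=\sum_{i\in I_{+0}}\big(\delta_i^+H_i-\delta_i^-(H_i+t)\big)\nabla G_i(x).$$

If the upper constraint of a pair is active, then $G_i,H_i>0$, and the lower one is inactive. If the lower one is active, then $(G_i+t)H_i=-tG_i$ and $(H_i+t)G_i=-tH_i$.

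Let $W_i$ be the sum of the terms $y_jc_j$, $j\in A$, that belong to the pair $i$. A pair with a positive multiplier $\delta$ has one of four types.

| Type | Index set | Active constraint | Components of $y$ | $W_i$ |
|---|---|---|---|---|
| U+ | $I_{+0}$ | upper | $y_{H_i}=\delta G_i$ | $\delta t^2$ |
| L+ | $I_{+0}$ | lower | $y_{H_i}=-\delta(G_i+t)$ | $\delta tG_i$ |
| U0 | $I_{00}$ | upper | $(y_{G_i},y_{H_i})=\delta(H_i,G_i)$ | $2\delta t^2$ |
| L0 | $I_{00}$ | lower | $(y_{G_i},y_{H_i})=-\delta(H_i+t,G_i+t)$ | $\delta t(G_i+H_i)=-\delta G_iH_i$ |

All $W_i$ are nonnegative. Put $W:=\sum_iW_i=\sum_jy_jc_j$. The pairs of type U+ contribute $t^2\Delta$ to $W$.

For type L0 we have $|y_{G_i}|G_i^2+|y_{H_i}|H_i^2=2tW_i$. For the other types, every term $y_jc_j$ is positive and $|c_j|\le Cr$. For type L+ we also have $H_i+t=t^2/(G_i+t)$. These observations give

$$\sum_j|y_j|c_j^2\le C(r+t)W,\qquad\|\xi\|\le CW.\tag{9}$$

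Split $y=\bar y+z$ by Lemma 5.2. Then

$$\nabla_xL(x,\bar y)=-\xi,\qquad\|\bar y\|\le C(1+W).\tag{10}$$

Multiplying this equation by $x-x^*$ yields $\Gamma=\sum_j\bar y_jc_j+O((1+W)r^2+rW)$. By (7) and (9),

$$\Gamma=(1+o(1))W+O(r^2).\tag{11}$$

In particular, $W\to0$ and $\bar y$ is bounded. We may assume $\bar y\to y^*$. Since $\bar y$ conforms to $y$, the limit $y^*$ is a C-multiplier.

Next, consider the system $g\le0$, $h=0$ together with the requirement that, in each pair, the function which is smaller at $x$ vanishes and the other is nonnegative. We may assume that this system is the same for all $k$. Its solutions lie in $X$, it satisfies CPLD at $x^*$, and $x$ violates it by at most $t$. By (T4) and the local minimality of $x^*$, we get $\Gamma\le Ct$. Together with (11), this gives

$$\Gamma\le Ct,\qquad\nabla f(x^*)^T(x-x^*)=O(t+r^2).\tag{12}$$

*Step 2: consequences of C-SOSC.* We claim that

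$$r^2=o(W)+O(t^2),\qquad r^3=O(tW+t^3),\qquad|y_j|\le CW/t\ \text{ in pairs of type L+ or U0}.\tag{13}$$

The last estimate is immediate from the table for type L+, and for type U0 if $\max\{G_i,H_i\}=O(t)$. Thus (13) holds if $r=O(t)$.

We may therefore assume $r/t\to\infty$ and $(x-x^*)/r\to w$. By (12), feasibility, and Lemma 2.2(a), the unit vector $w$ is critical. Hence $\sigma:=w^T\nabla^2_{xx}L(x^*,y^*)w>0$.

Let $\beta=\beta_k>0$ be any sequence with $t+r^2=o(\beta)$ and $\beta=O(r)$. Along a subsequence there is a set $F\subseteq A$ such that $|c_j|\ge\beta/C$ for $j\in F$ and $c_j=o(\beta)$ for $j\notin F$. Let $d$ be the orthogonal projection of $x-x^*$ onto the fixed subspace

$$\{d\mid\nabla f(x^*)^Td=0,\ \nabla c_j(x^*)^Td=0\ (j\notin F)\}.$$

By (12), $d=x-x^*+o(\beta)$. Thus $d/r\to w$, and $b_j:=\nabla c_j(x^*)^Td$ equals $(1+o(1))c_j$ for $j\in F$. Multiply the equation in (10) by $d$ and expand around $x^*$. Using (7) and (9), we get

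$$(\sigma+o(1))r^2+\sum_{j\in F}y_jb_j=\sum_jz_jb_j-\xi^Td=O(rW).$$

Let $j\in F$ with $y_j\neq0$. Since $|c_j|>t$, this function is the larger member of a pair $i\in I_{00}$, and $c_j>0$. The table gives $y_jc_j=W_i/2$ for type U0 and $y_jc_j=-tW_i/c_j$ for type L0. Therefore

$$r^2+{\sum}'W_i\le C\,(t/\beta+r)\,W,\tag{14}$$

where the sum runs over the pairs of type U0 with a member in $F$.

First take $\beta=r$. Then (14) gives $r^2=o(W)$. By (11) and (12), $W=O(t)$, and hence $r^2=o(t)$. Using (14) again, $r^3\le C(t+r^2)W\le CtW$.

Finally, let $i$ be of type U0 with $\beta:=\max\{G_i,H_i\}$ satisfying $\beta/t\to\infty$. By (14), its components of $y$ are at most

$$\delta\beta=\frac{W_i\beta}{2t^2}\le C\,\frac{t+r\beta}{t^2}\,W\le C\,\frac Wt.$$

This proves (13), and (11) becomes

$$\Gamma=(1+o(1))W+O(t^2).\tag{15}$$

*Step 3: comparison with the model.* Fix $\rho>0$, let $d=d^k\in Q(\rho t)$ be a bounded sequence, and now put $b_j:=t\nabla c_j(x^*)^Td$. Multiplying the equation in (10) by $td$ gives

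$$-t\nabla f(x^*)^Td=\sum_j\bar y_jb_j+O(rt+tW).$$

By (7), (9), and (13),

$$-t\nabla f(x^*)^Td\le\sum_j\big(y_jb_j+K|y_j|b_j^2\big)+o(W)+O(t^2).$$

We estimate the contributions to this sum.

- The terms belonging to $g$ and $h$ are nonpositive for large $k$.
- For type U+, we have $b_{H_i}\le\rho t^2/G_i(x^*)$. The contribution is at most $(\rho+o(1))W_i$.
- The types L+ and U0 contribute at most $C\|d\|W$, by (13).
- Type L0 contributes $(y_{G_i},y_{H_i})^T\pi$, where $\pi:=(b_{G_i}-Kb_{G_i}^2,\ b_{H_i}-Kb_{H_i}^2)$. By Lemma 2.2(b), $(1-4Kt)\pi\in D(t)$. The vector $(y_{G_i},y_{H_i})$ is an outer normal to the convex set $D(t)$ at $(G_i,H_i)$. So the contribution is at most $W_i/(1-4Kt)$.

Altogether,

$$-t\nabla f(x^*)^Td\le\big(1+o(1)+C\|d\|\big)W+(\rho-1)t^2\Delta+O(t^2).\tag{16}$$

*Step 4: conclusion.* If $\kappa=\infty$, use (16) with $\rho=1$ and a fixed descent direction $d\in Q(0)$. This gives $W\ge t/C$, and (c) follows from (12) and (15).

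If $\kappa<\infty$, then Lemma 5.3, (13), and (15) give

$$W\le(1+o(1))\,t\,\varphi(\varepsilon)+O(t^2)\qquad\text{with }\varepsilon\sim t.\tag{17}$$

For $\kappa=0$, Proposition 3.2 shows that $W=O(t^2)$. Since $t^2\Delta\le W$, this proves (a).

Let $1\le\kappa<\infty$, so that $t^2=o(t^{1+\theta})$. Inserting $d=d(\rho t)$ from Proposition 3.2 into (16) gives

$$(\omega\rho^\theta+o(1))\,t^{1+\theta}\le(1+o(1))W+(\rho-1)t^2\Delta.$$

For $\rho=1$, this and (17) yield $W\sim\omega t^{1+\theta}$. By (15), the same holds for $\Gamma$. Now $t^{1-\theta}\Delta$ is bounded, and each of its accumulation points $\Delta^*$ satisfies

$$\omega\rho^\theta\le\omega+(\rho-1)\Delta^*\qquad\text{for all }\rho>0.$$

Equality holds at $\rho=1$, so the derivatives agree there. Thus $\Delta^*=\theta\omega$, which proves (b).

In all cases $W=O(t^{1+\theta})$, and the bound on $r$ follows from (13). □

In the setting of [8], the depth can be read off the multipliers. We write $a^\pm:=\max\{\pm a,0\}$.

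**Corollary 5.4** (a) *If MPCC-MFCQ holds at $x^*\in X$, then the depth is $0$ or $\infty$. It is $0$ if and only if there is a C-multiplier with*

$$\gamma_i=\nu_i\ge0\quad(i\in I_{00}),\qquad\nu_i\le0\quad(i\in I_{+0}).\tag{18}$$

(b) *If MPCC-LICQ holds in addition to the assumptions of Theorem 5.1, then, with the unique C-multiplier,*

$$\lim_{k\to\infty}\frac{\Gamma_k}{t_k}=\sum_{i=1}^l\left[\Big(\sqrt{\gamma_i^+}-\sqrt{\nu_i^+}\Big)^2+2\sqrt{\gamma_i^-\nu_i^-}\right].$$

**Proof.** (a) By MPCC-MFCQ and Farkas' lemma, the values $\nabla c_j(x^*)^Td$ of the active $G_i,H_i$ can be prescribed arbitrarily while the linearized constraints for $g$ and $h$ are kept. In particular, some $d\in P(0,I_{00})$ has $s_i(d)>0$ for all $i\in I_{00}$. Hence $J_q=I_{00}$ for all $q$. Again by Farkas' lemma, $P(0,I_{00})$ contains no descent direction if and only if a multiplier with (18) exists.

(b) In the preceding proof, $z=0$ and $y\to y^*$. By the table, $W_i/t$ converges to the $i$-th summand. The claim follows from (15). □

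## 6 Examples

**The experiments of [8].** The problem `scholtes3` minimizes $\frac12((x_1-1)^2+(x_2-1)^2)$ subject to $0\le x_1\perp x_2\ge0$. At the solution $(1,0)$ we have $\nu=-1$. Thus (18) holds, and the error is $O(t^2)$.

The problem `scholtes4` minimizes $x_1+x_2-x_3$ subject to $x_3\le4x_1$, $x_3\le4x_2$, and $0\le x_1\perp x_2\ge0$. Every multiplier at the origin satisfies $\gamma+\nu=-2$. The depth is therefore infinite, and the order is $1$.

**Order 1 under MPCC-LICQ.** Slow convergence does not require a failure of MPCC-LICQ. Minimize $a^2+b$ subject to $0\le a\perp b\ge0$. Here $(\gamma,\nu)=(0,1)$, and the error is asymptotic to $t$. The minimizer of $R(t)$ satisfies $2a(a+t)^2=t^2$, so $a\asymp t^{2/3}$. Thus the distance bound in Theorem 5.1 is attained for $\kappa=\infty$.

**Diverging multipliers.** Problem (5) is affine and has no nonzero critical direction, so it satisfies the assumptions of Theorem 5.1. At the minimizer of $R(t)$, the active constraints are those corresponding to (6). Their Jacobian is block triangular. The diagonal blocks have the rows $(1,1)$ and $(b_i+t,a_i+t)$, and they are nonsingular since $b_i<a_i$. So LICQ holds, and the minimizer is stationary with unique multipliers. The upper constraint of the last pair has a multiplier asymptotic to $2^{-q}t^{-1+2^{-q}}$. Hence the boundedness statement of [8] does not extend from MPCC-MFCQ to affine problems.

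**Quadratic growth cannot replace C-SOSC.** Consider

$$\min\ z+b^2\quad\text{s.t.}\quad z\ge-a^2,\qquad z\ge a^2-b,\qquad0\le a\perp b\ge0.$$

The origin is the unique solution. It satisfies MPCC-MFCQ, and the objective grows quadratically on $X$ near it.

A point of $X(t)$ with objective value $-\Gamma<0$ has $a^2\ge\Gamma$ and $b\ge2\Gamma$. So $\Gamma\le t^2$ if $a<0$, and $2\Gamma^{3/2}\le t^2$ if $a>0$. The feasible point $a=(t^2/2)^{1/3}$, $b=2a^2$, $z=-a^2$ then shows that

$$v(0)-v(t)\sim2^{-2/3}t^{4/3}.$$

The sets $X(t)\cap\{f\le0\}$ are uniformly bounded, so minimizers of $R(t)$ exist and tend to the origin. For small $t$ they are stationary by [8, Theorem 3.2]. Their order $4/3$ is not in our list.

## 7 Final Remarks

For solvable affine problems, the orders of the optimal value error of the Lin-Fukushima method are exactly $1$ and $2,\frac32,\frac54,\dots$. Under MPCC-CPLD and C-SOSC, the same depth controls all stationary sequences converging to a local minimizer of a $C^2$ problem. MPCC-MFCQ excludes the finite positive depths, so these do not arise under the assumptions of [8, 11, 12].

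Theorem 5.1 takes the stationary sequence as given, and for depth $0$ it provides only an upper bound on the error. The last example shows that further orders appear under quadratic growth alone. We have not classified those.
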